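# THE GENERATORS OF CONTINUOUS SEMIGROUPS THAT PRESERVE LOG-CONCAVITY

Claude

*Autonomous unpublished manuscript*

## Abstract.

We determine the generators of all semigroups of positive kernels on an open convex subset of $\mathbb R^n$ that tend to the identity at time zero and preserve log-concavity. No differentiability, locality or boundedness is assumed. The generator always exists and is a differential operator of order at most two. Its symbol is the Hamiltonian of a convex bifunction, subject to one further condition, and every such symbol is realized, at least for small times.

On the whole of $\mathbb R^n$, or when the kernels have jointly log-concave densities, the semigroup is, up to null sets, an Ornstein–Uhlenbeck semigroup with a convex potential, killed at the boundary. On general domains with $n\ge2$, exactly two further types of diffusion matrix occur. As a consequence, the first Dirichlet eigenfunction of the Euclidean Laplacian on a bounded, hyperbolically convex domain in a half-space has hyperbolically convex superlevel sets and a single critical point.

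## 1. Introduction.

Let $\Omega\subset\mathbb R^n$ be nonempty, open and convex. A *convex bifunction* $E$ on $\Omega$ is a family of extended-real-valued functions $Ex$, $x\in\Omega$, such that $(Ex)(y)$ is convex in the pair $(x,y)$. Rockafellar [13] showed that a convex Lagrangian $F$ generates a one-parameter semigroup of convex bifunctions under the product

$$(E_1E_2x)(z)=\inf_y\{(E_2x)(y)+(E_1y)(z)\}.\tag{1.1}$$

He asked whether the semigroup determines its generator, and whether the generator can be retrieved by differentiation.

There is a second associative product, obtained by integrating instead of minimizing:

$$(E_1\circ E_2\,x)(z)=-\log\int_\Omega\exp\{-(E_2x)(y)-(E_1y)(z)\}\,dy.\tag{1.2}$$

By Prékopa's theorem [11], which says that marginals of log-concave functions are log-concave, this product also preserves convexity. The fact underlies the theorem of Brascamp and Lieb [3] that the Dirichlet heat flow with a convex potential preserves log-concavity. We shall answer Rockafellar's questions for the product (1.2) and find all of its continuous semigroups. We do so by solving a larger problem, in which nothing is assumed about the kernels of the semigroup beyond their action on log-concave functions.

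A *kernel* $K$ on $\Omega$ is a Borel family of nonnegative measures $K(x,\cdot)$ on $\Omega$, $x\in\Omega$, each finite on compact sets. We write $Kf(x)=\int f(y)K(x,dy)$. A *continuous semigroup* is a family of kernels $K_t$, $0<t<T$, where $T\le+\infty$, such that $K_sK_t=K_{s+t}$ for $s+t<T$ and

$$\lim_{t\downarrow0}K_tf(x)=f(x)\quad\text{for all }f\in C_c(\Omega),\ x\in\Omega.\tag{1.3}$$

We put $K_0=I$. A function $g:\Omega\to[0,+\infty]$ is *log-concave* if

$$g((1-\theta)x+\theta y)\ge g(x)^{1-\theta}g(y)^\theta$$

whenever $0<\theta<1$ and $g(x),g(y)>0$. Let $\mathcal C$ be the set of log-concave functions in $C_c(\Omega)$. A kernel $K$ *preserves log-concavity* if $Kf$ is log-concave for all $f\in\mathcal C$. The kernels $e^{-(Ex)(y)}dy$ with $E$ convex have this property.

The *Hamiltonian* of a semigroup is the limit

$$H(x,p)=\lim_{t\downarrow0}\frac{\Lambda_t(x,p)}t,\qquad \Lambda_t(x,p)=\log\int e^{p\cdot(y-x)}K_t(x,dy),\tag{1.4}$$

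if it exists. Call a real function $H$ on $\Omega\times\mathbb R^n$ *admissible* if it has the form

$$H(x,p)=\tfrac12\,p\cdot Q(x)p+b(x)\cdot p-V(x),\tag{1.5}$$

with $Q(x)$ symmetric and positive semidefinite, and satisfies the following two conditions.

**(A)** $H(x,p)$ is concave in $x$ for every $p$.

**(B)** $\eta\cdot Q(x)\eta=\eta\cdot Q(y)\eta$ whenever $x,y\in\Omega$, $\eta\in\mathbb R^n$ and $\eta\cdot x=\eta\cdot y$.

Condition (A) says precisely that the Lagrangian

$$(Fx)(v)=\sup_p\{p\cdot v-H(x,p)\}\tag{1.6}$$

is a convex bifunction. Condition (B) is vacuous for $n=1$. To $H$ we attach the operator

$$\mathcal L\varphi=\tfrac12\operatorname{tr}(Q\nabla^2\varphi)+b\cdot\nabla\varphi-V\varphi.\tag{1.7}$$

**THEOREM 1.** *Every continuous semigroup on $\Omega$ that preserves log-concavity has a Hamiltonian. The Hamiltonians that occur are exactly the admissible ones.*

Necessity is proved in section 2. Sufficiency is proved in section 3, where the admissible Hamiltonians are also listed for $n\ge2$.

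In section 4 we show that a Hamiltonian with constant $Q$ determines its semigroup up to null sets. This yields a full converse of the Brascamp–Lieb theorem for continuous semigroups on $\mathbb R^n$, and it classifies the continuous semigroups for (1.2). When $Q$ is not constant we classify the generators only, and make no claim about the possible boundary conditions.

The nonconstant matrices do not come from log-concave kernels. In section 5 they give concavity theorems for the ordinary Laplacian on domains that need not be convex.

The closest earlier result is due to Kolesnikov [8]. He proved that among diffusion semigroups on $\mathbb R^n$ with sufficiently regular coefficients, only those of Ornstein–Uhlenbeck type preserve log-concavity. Ishige, Salani and Takatsu [6] determined which notions of concavity the Dirichlet heat flow preserves, and they also treated equations with variable coefficients. Criteria for the propagation of convexity are given in [7], [10], and log-concavity of the Dirichlet Ornstein–Uhlenbeck kernel is proved in [4]. In all these works a differential equation is given in advance, whereas here its existence has to be proved. Our sufficiency proof uses the concavity maximum principle of Korevaar [9], with the weight allowed to vary as in the convex envelope method of Alvarez, Lasry and Lions [1].

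## 2. Existence of the generator.

Throughout this section, $K_t$ is a continuous semigroup that preserves log-concavity. The letter $C$ denotes constants that may change from line to line.

**THEOREM 2.** *The limit (1.4) exists, uniformly on compact subsets of $\Omega\times\mathbb R^n$, and it is admissible. Furthermore,*

$$\lim_{t\downarrow0}\,[K_t\varphi(x)-\varphi(x)]/t=\mathcal L\varphi(x)\tag{2.1}$$

*for every Borel function $\varphi$ that is $C^2$ near $x$ and satisfies $|\varphi(y)|\le Ce^{C|y|}$ on $\Omega$.*

We begin with two remarks. For an open convex set $O\subset\Omega$, put $\rho(y)=\min\{1,\operatorname{dist}(y,\mathbb R^n\setminus O)\}$ and

$$\chi_\lambda(y)=\max\{0,\min\{1,\ \lambda\rho(y)-1,\ \lambda-|y|\}\}.\tag{2.2}$$

These functions belong to $\mathcal C$ and increase continuously with $\lambda>0$. They equal $1$ on any given compact subset of $O$ when $\lambda$ is large. By monotone convergence, if $K$ preserves log-concavity, then $Kf$ is log-concave for every finite log-concave $f$ such that $\{f>0\}$ is open. In particular, $\Lambda_t(\cdot,p)$ is concave, with values in $[-\infty,+\infty]$.

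Next, let $D'$ and $D''$ be compact convex sets with $D'\subset\operatorname{int}D''$. If $g$ is concave and $g\ge-\varepsilon$ on $D''$, where $\varepsilon\ge0$, then

$$\sup_{D'}|g|\le C\big(\varepsilon+\max\{0,\inf_{D'}g\}\big),\tag{2.3}$$

with $C$ depending only on the sets. Indeed, there is $\kappa>0$ such that $z+\kappa(z-x)\in D''$ for all $x,z\in D'$. Concavity then gives $g(z)+\varepsilon\ge\frac{\kappa}{1+\kappa}(g(x)+\varepsilon)$.

The proof of Theorem 2 rests on three lemmas.

**LEMMA 1.** *If $f\in\mathcal C$ and $M\ge0$, then $\sup_\Omega e^{M|x|}|K_tf(x)-f(x)|\to0$ as $t\downarrow0$.*

**PROOF.** We may suppose that $f(x_0)=1$ for some $x_0$. The concave functions $\log K_tf$ converge pointwise on $\{f>0\}$, and hence uniformly on compact subsets of that set [12, Theorem 10.8].

Fix $0<\varepsilon<1/4$. The convergence is uniform on $\{f\ge\varepsilon\}$. So for small $t$ we have $\frac12\le K_tf(x_0)\le2$, and $K_tf\le2\varepsilon$ on $\{f=\varepsilon\}$. If $f(x)<\varepsilon$, the segment from $x_0$ to $x$ meets $\{f=\varepsilon\}$, and log-concavity gives

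$$K_tf(x)\le2(4\varepsilon)^{\max\{1,|x-x_0|/R\}},$$

where $R$ is the diameter of the support of $f$. The right side, multiplied by $e^{M|x|}$, tends to $0$ uniformly as $\varepsilon\downarrow0$. This proves the lemma.

The second lemma concerns a single kernel. The exponent $2$ in its conclusion is what forces both locality and differentiability. For $M\ge1$, let

$$\Sigma=\{0,\pm Me_1,\dots,\pm Me_n\},\qquad w(u)=\sum_{p\in\Sigma}e^{p\cdot u},\qquad\|u\|=\max_i|u_i|.$$

**LEMMA 2.** *Given $M\ge1$ and $\delta>0$, there are $\varepsilon_0>0$ and $C$ with the following property. Let $K$ preserve log-concavity, and define $\Lambda$ from $K$ as in (1.4). Suppose that the cube $\{z:\|z-x\|\le3\delta\}$ lies in $\Omega$, and that $|\Lambda(z,p)|\le\varepsilon\le\varepsilon_0$ for all $z$ in this cube and $p\in\Sigma$. Then*

$$\int|y-x|^2K(x,dy)\le C\varepsilon,\qquad\int_{\|y-x\|>2\delta}w(y-x)K(x,dy)\le C\varepsilon^2.\tag{2.4}$$

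**PROOF.** For $z$ in the cube,

$$\int[w(y-z)-w(0)]K(z,dy)=\sum_{p\in\Sigma}\big(e^{\Lambda(z,p)}-e^{\Lambda(z,0)}\big)\le C\varepsilon .$$

The function $w(u)-w(0)=2\sum_i(\cosh Mu_i-1)$ dominates $|u|^2$. For $\|u\|\ge\delta/2$ it also dominates a positive multiple of $w(u)$. This gives the first inequality in (2.4), and also

$$\int_{\|y-z\|\ge\delta/2}w(y-z)K(z,dy)\le C\varepsilon.\tag{2.5}$$

Fix $p\in\Sigma$ and $\xi=\pm e_i$. The function

$$g(z)=\int_{\xi\cdot(y-x)>2\delta}e^{p\cdot(y-z)}K(z,dy)$$

is log-concave. By (2.5), if $\varepsilon_0$ is small,

$$g(x+\tfrac32\delta\xi)\le C\varepsilon,\qquad g(x+3\delta\xi)\ge e^{-\varepsilon}-C\varepsilon\ge\tfrac12.$$

Therefore $g(x)\le g(x+\frac32\delta\xi)^2/g(x+3\delta\xi)\le C\varepsilon^2$. Summing over $p$ and $\xi$ gives the second inequality.

**LEMMA 3.** *For every $M\ge1$ and every compact $D\subset\Omega$, one has $\Lambda_t=O(t)$ uniformly on $D\times\Sigma$.*

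**PROOF.** We may take $D$ convex with nonempty interior. Choose compact convex sets $D',D''\subset\Omega$ with $D\subset\operatorname{int}D'$ and $D'\subset\operatorname{int}D''$. Choose $\delta$ so that the cubes of radius $3\delta$ about points of $D$ lie in $D'$.

Take $\chi_\lambda$ as in (2.2) with $O=\Omega$, and fix $\lambda_0$ with $\chi_{\lambda_0}=1$ on $D''$. The kernels $\chi_\lambda(y)K_t(x,dy)$ preserve log-concavity, and the corresponding functions $\Lambda_t^\lambda$ increase to $\Lambda_t$.

*Step 1: $\Lambda_t$ tends to $0$.* By Lemma 1,

$$\varepsilon_t=\sup_{D''\times\Sigma}|\Lambda_t^{\lambda_0}|\to0.$$

Fix $x_0\in D$ and a small $t$, and put

$$N(\lambda)=\varepsilon_t+\max_{p\in\Sigma}|\Lambda_t^\lambda(x_0,p)|,\qquad\lambda\ge\lambda_0 .$$

This function is finite and continuous, and $N(\lambda_0)\le2\varepsilon_t$. By (2.3), $|\Lambda^\lambda_t|\le CN(\lambda)$ on $D'\times\Sigma$.

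The measures at $x_0$ corresponding to $\lambda$ and $\lambda_0$ agree on $\{y:\|y-x_0\|\le2\delta\}$. Lemma 2 therefore gives

$$N(\lambda)\le2\varepsilon_t+CN(\lambda)^2$$

whenever $N(\lambda)$ is below a fixed threshold. Thus there is $\varepsilon_1>0$, independent of $t$ and $\lambda$, such that $N(\lambda)\le\varepsilon_1$ implies $N(\lambda)\le4\varepsilon_t$. Once $4\varepsilon_t<\varepsilon_1$, continuity forces $N(\lambda)\le4\varepsilon_t$ for all $\lambda\ge\lambda_0$. Hence

$$N_t:=\sup_{D'\times\Sigma}|\Lambda_t|\to0.$$

Since $D$ is arbitrary, (2.4) now shows that $K_tf\to f$ locally uniformly for every bounded continuous $f$.

*Step 2: the lower bound.* Let $p\in\Sigma$ and $\varphi(y)=e^{p\cdot y}$, and let $U\subset\Omega$ be a ball with center $z$. Choose $f\in\mathcal C$ supported in $U$ with $f\le\varphi$ and $f(z)=\varphi(z)$. By Lemma 1 there is $h>0$ such that, for $s\le h$,

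$$K_sf\le\tfrac12\varphi\ \text{ on }\Omega\setminus U,\qquad K_sf(z)\ge\tfrac34\varphi(z).$$

Suppose that $t\le h$ and $\Lambda_t(\cdot,p)\le-t/h$ throughout $U$. Induction on $j$, treating $U$ and its complement separately, gives

$$K_{jt}f\le\max\{e^{-jt/h},\tfrac12\}\,\varphi\quad\text{on }\Omega,\qquad jt\le h .$$

Choosing $j$ with $h/2\le jt\le h$, we get a contradiction at $z$, because $e^{-1/2}<3/4$. So $\Lambda_t(\cdot,p)>-t/h$ somewhere in $U$.

Apply this to small balls about the vertices of a polytope in $\Omega$ whose interior contains $D''$. By concavity,

$$\Lambda_t\ge-Ct\quad\text{on }D''\times\Sigma\text{ for small }t.\tag{2.6}$$

*Step 3: the upper bound.* Now let $\varphi(y)=\chi_{\lambda_0}(y)e^{p\cdot y}$ and $z\in\operatorname{int}D$. Put $f(y)=\varphi(y)+k\min\{1,|y-z|\}$, with $k$ so large that $f\ge4\varphi$ off $D$. This function is positive, bounded and continuous, and $\varphi$ has compact support. By Step 1 there is $h>0$ such that, for $s\le h$,

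$$K_sf\ge2\varphi\ \text{ on }\Omega\setminus D,\qquad K_sf(z)\le\tfrac43\varphi(z).$$

If $t\le h$ and $\Lambda_t^{\lambda_0}(\cdot,p)\ge t/h$ throughout $D$, induction gives $K_{jt}f\ge\min\{e^{jt/h},2\}\varphi$ for $jt\le h$. This is again impossible at $z$.

Hence $\Lambda_t^{\lambda_0}(x,p)<t/h$ for some $x\in D$. At that point Lemma 2 gives $\Lambda_t(x,p)\le t/h+CN_t^2$. By (2.3) and (2.6),

$$N_t\le Ct+CN_t^2 .$$

Since $N_t\to0$, it follows that $N_t=O(t)$.

**PROOF OF THEOREM 2.** By Lemmas 2 and 3, for every $M$ and every small $\delta$,

$$\int|y-x|^2K_t(x,dy)=O(t),\qquad\int_{\|y-x\|>2\delta}w(y-x)K_t(x,dy)=O(t^2),\tag{2.7}$$

uniformly for $x$ in a given compact set. Define $V_t,b_t,Q_t$ by

$$tV_t(x)=1-K_t1(x),\quad tb_t(x)=\int(y-x)K_t(x,dy),\quad tQ_t(x)=\int(y-x)(y-x)^{\mathsf T}K_t(x,dy).$$

Let $\varphi$ have the stated growth and be $C^2$ near a compact set $D$. Consider its second order Taylor remainder at $x\in D$. For $\|y-x\|\le2\delta$ it is bounded by $\omega(\delta)|y-x|^2$, where $\omega(\delta)\to0$ as $\delta\downarrow0$. Elsewhere it is bounded by $Cw(y-x)$, if $M$ is large. Thus (2.7) gives

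$$(K_t\varphi-\varphi)/t=\tfrac12\operatorname{tr}(Q_t\nabla^2\varphi)+b_t\cdot\nabla\varphi-V_t\varphi+o(1)\tag{2.8}$$

uniformly on $D$. The error is also uniform over any family of functions with a common growth bound and a common $C^3$ bound near $D$.

We know that $Q_t$ and $V_t$ are locally bounded as $t\downarrow0$. So is $b_t$, by Lemma 3 and (2.8) with $\varphi(y)=e^{My_i}$. Applying (2.8) to general exponentials, we get

$$\Lambda_t(x,p)/t=\tfrac12p\cdot Q_t(x)p+b_t(x)\cdot p-V_t(x)+o(1)\tag{2.9}$$

locally uniformly in $(x,p)$.

The left side of (2.9) is concave in $x$, and a quadratic polynomial in $p$ is determined by finitely many values. By [12, Theorem 10.9], every sequence of times tending to $0$ therefore has a subsequence $t_k$ along which $Q_t,b_t,V_t$ converge locally uniformly. The limits $Q,b,V$ are continuous, $Q$ is positive semidefinite, and (A) holds.

We claim that the limits do not depend on the subsequence. Let $\varphi\in C_c(\Omega)$. Choose a nonzero $f\in\mathcal C$ with $|\varphi|\le f$, and a compact convex $D\subset\Omega$ whose interior contains the support of $f$. By (2.7), $K_tf=O(t^2)$ on $\partial D$, while $K_tf$ stays away from $0$ at some point of $D$. By log-concavity, $K_tf=O(t^2)$ uniformly on $\Omega\setminus D$. It follows that

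$$K_t\varphi\to\varphi\ \text{ uniformly on }\Omega\quad\text{for }\varphi\in C_c(\Omega).\tag{2.10}$$

For $\varphi\in C_c^\infty(\Omega)$ it also follows that $(K_{t_k}\varphi-\varphi)/t_k\to\mathcal L\varphi$ uniformly on $\Omega$.

Fix $x$, and let $t$ be so small that $K_s1(x)\le2$ for $s\le t$. Write $t=Nt_k+r$ with $0\le r<t_k$. Then

$$K_t\varphi-\varphi=\sum_{j=0}^{N-1}K_{jt_k}(K_{t_k}\varphi-\varphi)+K_{Nt_k}(K_r\varphi-\varphi).$$

Letting $k\to\infty$, we obtain

$$\big|[K_t\varphi(x)-\varphi(x)]/t-\mathcal L\varphi(x)\big|\le\sup_{s\le t}|K_s\mathcal L\varphi(x)-\mathcal L\varphi(x)|.$$

The right side tends to $0$ with $t$, since $\mathcal L\varphi\in C_c(\Omega)$. So $\mathcal L$ is determined by the semigroup, which proves the claim. Now (2.8) and (2.9) give (2.1) and (1.4).

It remains to verify (B). Let $I\subset\Omega$ be a compact segment on which $\eta\cdot y$ has the constant value $\alpha$, and put $q=\eta\cdot Q\eta$. This function is concave, as one sees by taking $p=\lambda\eta$ in (A) and letting $\lambda\to\infty$.

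Let $\ell$ be an affine function that is positive on $I$, and let $\lambda>0$. Put

$$f(y)=\exp\{-\lambda(\eta\cdot y-\alpha)^2/(2\ell(y))\}\ \text{ if }\ell(y)>0,\qquad f(y)=0\ \text{ otherwise}.$$

Then $f$ is log-concave and equals $1$ on $I$. By (2.1), the concave functions $t^{-1}\log K_tf$ converge on $I$ to $-\lambda q/(2\ell)-V$. Dividing by $\lambda$ and letting $\lambda\to\infty$, we find that

$$q/\ell\ \text{ is convex on }I\text{ for every affine }\ell\text{ that is positive on }I.\tag{2.11}$$

The choice $\ell=1$ shows that $q$ is affine on $I$. We may then choose $\ell=1+q$ on $I$. Since $q/(1+q)$ is a strictly concave function of $q$, this forces $q$ to be constant on $I$. The proof is complete.

## 3. Admissible Hamiltonians.

The coefficients of an admissible Hamiltonian are linear combinations of finite concave functions, so they are locally Lipschitz. For $n\ge2$ much more is true.

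**THEOREM 3.** *For $n\ge2$, the admissible Hamiltonians are the functions*

$$H(x,p)=\tfrac12p\cdot Q_0p+(a\cdot p)(p\cdot x)+p\cdot(Ax+c)-\tfrac12\big((\gamma p-d)\cdot x\big)^2-V_0(x),\tag{3.1}$$

*where $Q_0$ is a symmetric matrix, $A$ is a matrix, $a,c,d\in\mathbb R^n$, $\gamma\in\mathbb R$, $V_0$ is a finite convex function on $\Omega$, and*

$$Q(x)=Q_0+ax^{\mathsf T}+xa^{\mathsf T}-\gamma^2xx^{\mathsf T}\tag{3.2}$$

*is positive semidefinite on $\Omega$.*

**PROOF.** Such functions plainly satisfy (A) and (B).

Conversely, let $H$ be admissible and put $q(x,\eta)=\eta\cdot Q(x)\eta$. On a segment orthogonal to $\eta$, the function $q(\cdot,\eta)$ is constant. By (A), $\lambda\eta\cdot b-V$ is then concave on that segment for all real $\lambda$, so $\eta\cdot b$ is affine there. These two properties survive mollification. We shall show that they place $Q$ and $b$ in fixed finite-dimensional spaces of polynomials. In doing so we may therefore assume that $Q$ and $b$ are smooth.

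We use an algebraic fact. If $(r_1,\dots,r_n)$ is a vector of quadratic forms in $\eta$ that is always parallel to $\eta$, then $r_i=(a\cdot\eta)\eta_i$ for some vector $a$. Indeed, $\eta_jr_i=\eta_ir_j$ with $j\ne i$ shows that $\eta_i$ divides $r_i$, and that the quotient does not depend on $i$.

The first property thus gives $\nabla_xq=2(a(x)\cdot\eta)\eta$. By symmetry of second derivatives, $\nabla_x(a\cdot\eta)$ is parallel to $\eta$ for all $\eta$. Hence $\partial_ja_i=\kappa(x)\delta_{ij}$. For $i\ne j$ we have $\partial_j\kappa=\partial_i\partial_ja_i=0$, so $\kappa$ is constant. Integrating, we get

$$Q(x)=Q_0+ax^{\mathsf T}+xa^{\mathsf T}+\kappa xx^{\mathsf T}$$

with a constant vector $a$.

The second property says that the second derivative of $b$ in any direction $\xi$ is parallel to $\xi$. It therefore equals $2(k(x)\cdot\xi)\xi$ for some vector $k(x)$. For $i\ne j$ this gives

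$$\partial_j^2b_i=0,\qquad\partial_i\partial_jb_i=k_j,\qquad\partial_i^2b_i=2k_i .$$

Consequently $\partial_jk_j=0$ and $\partial_ik_j=2\partial_jk_i=4\partial_ik_j$. So $k$ is constant, and $b(x)=Ax+c+(k\cdot x)x$.

Return to the original $H$. Condition (A) now says that

$$\tfrac12\kappa(p\cdot x)^2+(k\cdot x)(p\cdot x)-V(x)$$

is concave in $x$ for every $p$. Taking $p$ large gives $\kappa\le0$. If $\kappa=0$, taking $p$ to be a large multiple of $k$ gives $k=0$, and (3.1) holds with $\gamma=0$, $d=0$, $V_0=V$. If $\kappa=-\gamma^2<0$, put $d=k/\gamma$ and $V_0=V-\frac12(d\cdot x)^2$. Then (3.1) holds, and the choice $p=d/\gamma$ shows that $V_0$ is convex. This proves the theorem.

For any admissible $H$, the square root $\sigma=Q^{1/2}$ is locally Lipschitz. If $n=1$, this is because the nonnegative concave function $Q$ is either positive or identically zero. If $n\ge2$, multiply (3.2) by a cutoff and use the fact that a positive semidefinite matrix function with bounded second derivatives has a Lipschitz square root [14, Theorem 5.2.3].

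Thus, with $B$ a Brownian motion, the equation

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x,$$

has a unique solution up to the time $\zeta$ at which it has left every compact subset of $\Omega$. Define

$$P_tf(x)=\mathbb E_x\Big[\exp\Big(-\int_0^tV(X_s)\,ds\Big)f(X_t);\ t<\zeta\Big].\tag{3.3}$$

For an open set $G$ with compact closure in $\Omega$, define $P_t^G$ in the same way, with the exit time from $G$ in place of $\zeta$.

**THEOREM 4.** *If $H$ is admissible, there is $T>0$ such that $P_t$, $0<t<T$, is a continuous semigroup that preserves log-concavity and has Hamiltonian $H$. If $V$ is bounded below, one may take $T=+\infty$.*

**PROOF.** The semigroup law follows from the Markov property.

*Step 1: finiteness and continuity.* Since $H$ is concave in $x$ and convex in $p$, we have $H(x,p)\le C(1+|x|)$ for $|p|\le2$. Put

$$\psi(s,x)=e^{\kappa s}\sum_i\cosh((1+\kappa s)x_i),\qquad0\le s\le1/\kappa .$$

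Then $\mathcal L\psi\le C(1+|x|)\psi$ and $\partial_s\psi\ge c_n\kappa(1+|x|)\psi$, where $c_n>0$ depends only on $n$. For large $\kappa$ we thus have $\partial_s\psi\ge\mathcal L\psi$, and Itô's formula gives $P_t1\le\psi(t,\cdot)$ for $t<T=1/\kappa$. If $V$ is bounded below, $P_t1$ is finite for all $t$.

For $\varphi\in C_c^\infty(\Omega)$, Itô's formula for $P^G_t$ and the limit $G\uparrow\Omega$ give

$$P_t\varphi-\varphi=\int_0^tP_s\mathcal L\varphi\,ds .$$

This implies (1.3), and then (2.1) for such $\varphi$. By Theorem 2, it remains only to show that $P_tf$ is log-concave for $f\in\mathcal C$, $f\ne0$.

*Step 2: smooth, nondegenerate coefficients.* Let $G$ be a smoothly bounded open convex set that contains the support of $f$ and has compact closure in $\Omega$. Suppose for now that the coefficients are smooth and $Q$ is positive definite near $\bar G$.

Then $u(t,x)=P^G_tf(x)$ is continuous on $[0,\infty)\times\bar G$ and vanishes for $x\in\partial G$. In $(0,\infty)\times G$ it is a positive classical solution of $\partial_tu=\mathcal Lu$ [5, Chapter 6]. Hence $g=\log u$ satisfies

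$$\partial_tg=\tfrac12\operatorname{tr}(Q\nabla^2g)+H(x,\nabla g).\tag{3.4}$$

On $[0,t_1]\times\bar G\times\bar G\times[0,1]$, with the convention $0^0=1$, put

$$z=(1-\theta)x+\theta y,\qquad\mu=u(t,x)^{1-\theta}u(t,y)^\theta,\qquad\Psi=\mu-u(t,z).$$

The function $\Psi$ is upper semicontinuous, and we must show that $\Psi\le0$. Otherwise, fix $\kappa>\max_{\bar G}(-V)$ and consider a point where $e^{-\kappa t}\Psi$ attains its positive maximum. There $t>0$, $0<\theta<1$, the points $x,y$ are distinct and lie in $G$, and $\partial_t\Psi\ge\kappa\Psi$.

With $p=\nabla u(z)/\mu$, the first order conditions in $x,y,\theta$ read

$$\nabla g(x)=\nabla g(y)=p,\qquad g(y)-g(x)=p\cdot(y-x).$$

Move along $(x+s\xi_0,\ y+s\xi_1,\ \theta+s\tau)$. Then $z$ becomes $z+s\xi+s^2\tau(\xi_1-\xi_0)$, where

$$\xi=(1-\theta)\xi_0+\theta\xi_1+\tau(y-x).$$

At $s=0$ the first derivative of $\log\mu$ is $p\cdot\xi$. The term $2\mu\tau\,p\cdot(\xi_1-\xi_0)$ occurs in the second derivatives of both $\mu$ and $u(z)$, and cancels. So the second order condition is

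$$\xi\cdot\nabla^2u(z)\xi\ \ge\ \mu\big[(p\cdot\xi)^2+(1-\theta)\,\xi_0\cdot\nabla^2g(x)\xi_0+\theta\,\xi_1\cdot\nabla^2g(y)\xi_1\big].\tag{3.5}$$

Since $\tau$ is free, (3.5) holds for any three vectors $\xi_0,\xi_1,\xi$ having the same orthogonal projection on $(y-x)^\perp$.

By (B), the centered Gaussian laws with covariances $Q(x),Q(y),Q(z)$ have the same image under this projection. There are therefore random vectors $\xi_0,\xi_1,\xi$ with these respective laws and a common projection: choose the projection first, and then the three vectors conditionally on it. Taking expectations in (3.5) gives

$$\operatorname{tr}(Q\nabla^2u)(z)\ge\mu\big[p\cdot Q(z)p+(1-\theta)\operatorname{tr}(Q\nabla^2g)(x)+\theta\operatorname{tr}(Q\nabla^2g)(y)\big].$$

Combining this with (3.4) and (A), we obtain

$$\begin{aligned}\partial_t\mu&\le\tfrac12\operatorname{tr}(Q\nabla^2u)(z)-\tfrac12\mu\,p\cdot Q(z)p+\mu H(z,p)\\&=\tfrac12\operatorname{tr}(Q\nabla^2u)(z)+b(z)\cdot\nabla u(z)-V(z)\mu\\&=\partial_tu(z)-V(z)\Psi .\end{aligned}$$

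Thus $\partial_t\Psi\le-V(z)\Psi<\kappa\Psi$, a contradiction.

*Step 3: the general case.* Mollify $Q,b,V$ at scale $\varepsilon$, and add $\varepsilon I$ to $Q$. Conditions (A) and (B) persist on a convex neighborhood of $\bar G$. By Step 2, the corresponding functions $P^{G,\varepsilon}_tf$ are log-concave on $G$.

Multiply all drifts and square roots by a fixed cutoff equal to $1$ near $\bar G$. They then converge uniformly to Lipschitz limits. By Gronwall's inequality, the solutions of the stochastic equations converge in probability, uniformly on $[0,t]$. The paths lying in $G$ form an open set, and those lying in $\bar G\subset\Omega$ form a closed set. Hence on $G$

$$P^G_tf\le\liminf_{\varepsilon\downarrow0}P_t^{G,\varepsilon}f\le\limsup_{\varepsilon\downarrow0}P_t^{G,\varepsilon}f\le P_tf .$$

It follows that $P_tf((1-\theta)x+\theta y)\ge P_t^Gf(x)^{1-\theta}P_t^Gf(y)^\theta$ for $x,y\in G$. Letting $G\uparrow\Omega$ completes the proof of Theorem 4, and with it that of Theorem 1.

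## 4. The case of constant diffusion.

If $Q$ is constant, (A) holds exactly when $b$ is affine and $V$ is convex:

$$H(x,p)=\tfrac12p\cdot Qp+p\cdot(Ax+c)-V(x).\tag{4.1}$$

The diffusion is then an Ornstein–Uhlenbeck process, defined on all of $\mathbb R^n$ by

$$X_s=e^{sA}x+Z_s,\tag{4.2}$$

where $Z$ is a continuous Gaussian process that does not depend on $x$. Since $V$ has an affine minorant, $P_t1$ is finite for all $t$.

**THEOREM 5.** *Let $K_t$ be a continuous semigroup that preserves log-concavity, and suppose that its matrix $Q$ is constant. Then, for each $t<T$, one has $K_t(x,\cdot)=P_t(x,\cdot)$ for almost every $x\in\Omega$. If $\Omega=\mathbb R^n$, this holds for every $x$.*

**PROOF.** Let $\ell$ be an affine function with $\ell\le V$ on $\Omega$. Define kernels on $\mathbb R^n$ by

$$R_t^\ell f(x)=\mathbb E_x\Big[\exp\Big(-\int_0^t\ell(X_s)\,ds\Big)f(X_t)\Big].$$

*Step 1: domination.* We claim that

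$$K_t(x,\cdot)\le R_t^\ell(x,\cdot)\quad\text{for all }x\in\Omega,\ t<T.\tag{4.3}$$

By the semigroup law, it suffices to prove this for all $t$ below a threshold independent of $x$.

Concavity extends the bound $\Lambda_t=O(t)$ on a fixed ball to an upper bound on all of $\Omega$. Thus for every $M$ there are $C_M$ and $t_M>0$ with

$$\Lambda_h(y,p)\le C_Mh(1+|y|)\qquad(y\in\Omega,\ |p|\le M,\ h\le t_M).\tag{4.4}$$

In particular, if $t$ is small, then $\sup_{s\le t}\int e^{3|y|}K_s(x,dy)<\infty$ for every $x$.

Let $f=\varepsilon+f_0$, where $\varepsilon>0$ and $0\le f_0\in C_c^\infty(\mathbb R^n)$, and put $\varphi_s=R_s^\ell f$. By (4.2),

$$\varphi_s(y)=e^{k_s\cdot y}\,\mathbb E\Big[\exp\Big(-\int_0^s\ell(Z_r)\,dr\Big)f(e^{sA}y+Z_s)\Big],\qquad k_s=-\int_0^se^{rA^{\mathsf T}}\nabla\ell\,dr .$$

Take $t$ small enough that also $|k_s|\le1$ for $s\le t$. On $[0,t]\times\mathbb R^n$ we then have $\varphi_s(y)\le Ce^{|y|}$, and the spatial derivatives of $\log\varphi_s$ of orders one to three are bounded. Moreover,

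$$\partial_s\varphi_s=\tfrac12\operatorname{tr}(Q\nabla^2\varphi_s)+b\cdot\nabla\varphi_s-\ell\varphi_s,$$

so that $|\partial_s\log\varphi_s(y)|\le C(1+|y|)$.

With $p=\nabla\log\varphi_s(y)$, the derivative bounds give, for a sufficiently large fixed $M$,

$$\frac{\varphi_s(y+u)}{\varphi_s(y)}\le e^{p\cdot u+C\min\{|u|^2,|u|\}}\le e^{p\cdot u}\prod_i\cosh Mu_i .$$

The right side is an average of exponentials $e^{p'\cdot u}$ with $p'$ in a bounded set. By (4.4),

$$K_h\varphi_s(y)\le e^{Ch(1+|y|)}\varphi_s(y)\quad\text{on }\Omega\text{ for small }h.$$

For $0<s\le t$, the functions $(K_h\varphi_{s-h}-\varphi_s)/h$ are therefore bounded above by $Ce^{3|y|}$ for small $h$. By (2.8), they converge pointwise to $(\ell-V)\varphi_s\le0$.

Fix $x$ and put $m(s)=K_s\varphi_{t-s}(x)$. Fatou's lemma for the measure $K_s(x,\cdot)$ gives

$$\limsup_{h\downarrow0}\,[m(s+h)-m(s)]/h\le0\qquad(0\le s<t).\tag{4.5}$$

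Also, $m$ is lower semicontinuous. Indeed, it is the supremum of the functions $s\mapsto K_s(\chi_\lambda\varphi_{t-s})(x)$, which are continuous by (2.10) and the bound on $K_s1(x)$.

For $\delta>0$ the set $\{s\in[0,t]:m(s)\le m(0)+\delta s\}$ is thus closed, and by (4.5) its largest element is $t$. Hence $m(t)\le m(0)$, that is, $K_tf(x)\le R_t^\ell f(x)$. Letting $\varepsilon\downarrow0$ proves (4.3).

*Step 2: the upper bound.* Choose affine minorants $\ell_i$ of $V$ such that $V^j=\max\{\ell_1,\dots,\ell_j\}$ increases to $V$ locally uniformly on $\Omega$. Fix $j$. For $y\in\Omega$, let $\ell_y$ be the first of $\ell_1,\dots,\ell_j$ that attains the maximum at $y$. Let $S_h(y,\cdot)$ be the restriction of $R_h^{\ell_y}(y,\cdot)$ to $\Omega$. By (4.3), $K_h\le S_h$.

Let $0\le f\in C_c(\Omega)$ and $h=t/N$. Then $K_tf\le S_h^Nf$. By the Markov property, $S_h^Nf(x)$ is an expectation over paths that lie in $\Omega$ at the times $0,h,\dots,t$. Its potential at time $s$ is $\ell_{X_{h\lfloor s/h\rfloor}}(X_s)$, which tends to $V^j(X_s)$. The integrands are dominated by the integrable variable $C\exp(C\sup_{s\le t}|X_s|)$. Letting $N\to\infty$, we get

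$$K_tf(x)\le\mathbb E_x\Big[\exp\Big(-\int_0^tV^j(X_s)\,ds\Big)f(X_t);\ X_s\in\bar\Omega\text{ for all }s\le t\Big].\tag{4.6}$$

For a fixed path $Z$, the points $x$ for which (4.2) stays in $\bar\Omega$ up to time $t$ form a convex set. At its interior points the path stays in $\Omega$, because $e^{sA}$ is invertible. The boundary of a convex set is Lebesgue null. By Fubini's theorem, $\bar\Omega$ may therefore be replaced by $\Omega$ in (4.6) for all $x$ outside a null set independent of $f$ and $j$. There are no exceptional points if $\Omega=\mathbb R^n$. Letting $j\to\infty$ gives $K_tf(x)\le P_tf(x)$.

*Step 3: the lower bound.* Fix a compact $D\subset\Omega$ and $0<\varepsilon<1$, and take $j$ with $V-V^j\le\varepsilon$ on $D$. Uniformly on $D$,

$$K_h1=1-hV+o(h),\qquad S_h1\le1-hV^j+o(h).$$

For $y\in D$ and small $h$, the nonnegative measure $S_h(y,\cdot)-K_h(y,\cdot)$ thus has mass at most $2\varepsilon h$. Both measures have mass at most $1+Ch$, with $C$ independent of $\varepsilon$. A telescoping sum gives

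$$K_tf\ge(1_DK_h)^Nf\ge(1_DS_h)^Nf-2\varepsilon te^{Ct}\sup f .$$

As $N\to\infty$, the lower limit of $(1_DS_h)^Nf(x)$ is at least the expectation (3.3) restricted to paths that stay in $D$, since $V^j\le V$. Letting $\varepsilon\downarrow0$ and then $D\uparrow\Omega$ gives $K_tf\ge P_tf$ everywhere. The theorem follows.

**COROLLARY 1.** *A continuous semigroup on $\mathbb R^n$ preserves log-concavity if and only if it is given by (3.3), with $X$ a possibly degenerate Ornstein–Uhlenbeck process and $V$ a finite convex function.*

**PROOF.** If the semigroup preserves log-concavity, the functions $\eta\cdot Q\eta$ are nonnegative and concave on $\mathbb R^n$. They are therefore constant, and Theorem 5 applies. The converse is contained in the proof of Theorem 4.

We now return to the product (1.2).

**COROLLARY 2.** *Let $E^{(t)}$, $t>0$, be Borel convex bifunctions on $\Omega$ with values in $(-\infty,+\infty]$. Suppose that $E^{(s)}\circ E^{(t)}=E^{(s+t)}$ and that the kernels $K_t(x,dy)=\exp\{-(E^{(t)}x)(y)\}\,dy$ satisfy (1.3). Then the Hamiltonian (1.4) exists and has the form (4.1), with $V$ convex and*

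$$\operatorname{rank}\,[Q,AQ,\dots,A^{n-1}Q]=n.\tag{4.7}$$

*It determines each $E^{(t)}$ almost everywhere, through (3.3). Conversely, every Hamiltonian of this kind arises from such a semigroup.*

**PROOF.** By Prékopa's theorem, $K_t$ preserves log-concavity, so Theorem 2 applies. For $\ell$ affine and $\lambda>0$, Prékopa's theorem also shows that

$$x\mapsto\int\exp\{-\lambda(\eta\cdot(y-x))^2/(2\ell(x))\}\,K_t(x,dy)$$

is log-concave on $\Omega\cap\{\ell>0\}$. By (2.1), its logarithm divided by $t$ tends to $-\lambda q/(2\ell)-V$, where $q=\eta\cdot Q\eta$. So (2.11) now holds for *every* compact segment in $\Omega$, and $Q$ is constant. Theorem 5 identifies $K_t$.

If (4.7) fails, the law of $X_t$ is carried by a proper affine subspace. Since $K_t(x,\cdot)$ has a density, it would then vanish for almost every $x$. This contradicts Lemma 1.

The converse is the argument of Brascamp and Lieb. Under (4.7), $X_t$ has a positive Gaussian transition density $g_t(x,y)$, which is log-concave in $(x,y)$. The bridge from $x$ to $y$ has the form $m^{x,y}+Y$, where the path $m^{x,y}$ is affine in $(x,y)$ and $Y$ is a fixed Gaussian process. Let $\Phi(\omega)=\exp(-\int_0^tV(\omega_s)\,ds)$ for paths in $\Omega$, and $\Phi=0$ for other paths. Then $P_t$ has the density

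$$g_t(x,y)\,\mathbb E\,\Phi(m^{x,y}+Y).$$

The functional $\Phi$ is log-concave, so this density is log-concave in $(x,y)$ by Prékopa's theorem for Gaussian measures on path space (see [2], [3]). The semigroup law is the Markov property of the bridges. This proves the corollary.

In this situation the generator (1.6) is $(Fx)(v)=V(x)+g(v-Ax)$, where $g$ is the conjugate of $p\mapsto\frac12p\cdot Qp+c\cdot p$. This is the form of the example in [13, (3.8)], with $g$ quadratic on an affine subspace. Every convex bifunction generates a semigroup for (1.1), but only generators of this form belong to continuous semigroups for (1.2).

Hypothesis (1.3) cannot be omitted. A fixed log-concave probability density, taken as the kernel for all $x$ and $t$, gives a semigroup of a different kind.

## 5. The two exceptional cases.

Let $n\ge2$, and suppose that the matrix (3.2) is not constant.

If $\gamma\ne0$, a translation brings it to the form $S-\gamma^2xx^{\mathsf T}$. The matrix $S$ is positive definite, because $Q$ is positive semidefinite on an open set. After a linear change of variables,

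$$Q(x)=\gamma^2(I-xx^{\mathsf T}),\qquad\Omega\subset\{|x|<1\}.\tag{5.1}$$

If $\gamma=0$, we may arrange that $a=e_n$ and, by a translation, that the last row and column of $Q_0$ vanish. The remaining block is positive definite for the same reason. Writing $x=(x',x_n)$ and normalizing that block, we reach

$$Q(x)=\begin{pmatrix}I&x'\\x'^{\mathsf T}&2x_n\end{pmatrix},\qquad\Omega\subset\{|x'|^2<2x_n\}.\tag{5.2}$$

Both matrices belong to Laplacians. For (5.1), let $\mathcal M$ be the open upper hemisphere of $S^n$, and let $\Pi$ be the orthogonal projection onto the unit ball. For (5.2), let $\mathcal M$ be the half-space $\{s\in\mathbb R^n:s_n>0\}$ with its *Euclidean* metric, and let

$$\Pi(s)=(s',|s|^2/2).$$

This second map sends the vertical half-lines, and the semicircles orthogonal to $\{s_n=0\}$, onto the intersections of straight lines with the interior of the paraboloid. Hence $\Pi(G)$ is convex exactly when $G$ is convex in the hyperbolic geometry of the half-space.

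**THEOREM 6.** *In either case, let $G\subset\mathcal M$ be a nonempty open set such that $\Pi(G)$ is convex. Then the Dirichlet heat flow on $G$ carries each function $f\circ\Pi$, with $f$ log-concave and in $C_c(\Pi(G))$, to a log-concave function of $\Pi$.*

*If $G$ is also bounded in the Euclidean sense, its positive first Dirichlet eigenfunction has the form $\phi=e^{-v\circ\Pi}$ with $v$ convex, and $\phi$ has exactly one critical point. In the half-space case, the sets $\{\phi>\alpha\}$ are thus hyperbolically convex.*

**PROOF.** We have $\frac12\Delta(f\circ\Pi)=(\mathcal Lf)\circ\Pi$, where

$$Q_{ij}=\nabla\Pi_i\cdot\nabla\Pi_j,\qquad b=\tfrac12\Delta\Pi,\qquad V=0.$$

On the hemisphere this gives (5.1) with $\gamma=1$ and $b(x)=-nx/2$. On the half-space it gives (5.2) with $b=ne_n/2$. Both Hamiltonians are of the form (3.1). The image under $\Pi$ of Brownian motion killed on leaving $G$ is the diffusion in (3.3), with $\Omega=\Pi(G)$. The first assertion is therefore a case of Theorem 4.

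Let $G$ be bounded, let $\lambda_1$ be the first Dirichlet eigenvalue of $-\frac12\Delta$, and take $f\in\mathcal C$, $f\ne0$. As $t\to\infty$, the functions $e^{\lambda_1t}(P_tf)\circ\Pi$ converge pointwise to a positive multiple of $\phi$. So $v$ is convex, and it is also real analytic.

At each boundary point, $G$ lies on one side of a sphere or hyperplane. This is either $\partial\mathcal M$ or the preimage of a supporting hyperplane of $\Pi(G)$. Hence $G$ satisfies the exterior ball condition, $\phi$ tends to $0$ at $\partial G$, and $v$ tends to $+\infty$ at the boundary of $\Pi(G)$.

The critical points of $\phi$ correspond to the minimizers of $v$, and there is at least one. If there were two, $v$ would be constant on the segment joining them. By analyticity it would be constant on the whole chord of $\Pi(G)$ containing that segment, which contradicts its behavior at the boundary. This proves the theorem.

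Theorem 6 applies, for example, to a half-ball from which finitely many closed balls centered on the hyperplane of its flat face have been removed. Such domains are in general not convex in the Euclidean sense, so the theorem of [3] does not cover them.
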